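\documentclass[envcountsame]{llncs}
\usepackage{amsmath, amssymb}
\newcommand{\bs}{\boldsymbol}

\title{Nash Equilibria in Fisher Market:\\ A Short Proof of the Necessary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Fisher market game, buyers report linear utility functions and receive an equilibrium allocation of the reported market. For two or more buyers with positive true and reported utilities, Adsul, Babu, Garg, Mehta and Sohoni showed that every pure Nash equilibrium satisfies three conditions: it has a {\em conflict-free allocation}, every good is tight for at least two buyers, and every such allocation gives each buyer part of a good that is truly best for her at the equilibrium prices. Their proof rests on an iterative procedure that breaks cycles along alternating paths. We replace the procedure by one deviation, given in closed form, and derive all three conditions from a single lower bound on its payoff. The only outside fact we use is that linear Fisher markets have equilibria, with unique prices.
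\end{abstract}

\section{Introduction}\label{intro}
A linear Fisher market has a set $\mathcal B$ of buyers and a set $\mathcal G$ of divisible goods, one unit of each. Buyer $i$ brings money $m_i>0$ and values a unit of good $j$ at $u_{ij}$. At a market equilibrium all goods are sold, all money is spent, and nobody pays for a good unless it has her highest utility per unit of money.

Adsul et al.\ \cite{adsul} turned this market into a game by letting every buyer choose the utilities that she reports. The reported market may have many equilibrium allocations, and a buyer who has lied need not be indifferent among them. The following instance is taken from their paper.

\begin{example}\label{eg1}
Two buyers have equal money and true utilities $\langle 10,3\rangle$ and $\langle 3,10\rangle$. If both report $\langle 1,19\rangle$, the prices are in the ratio $1:19$, and any split of the goods into two bundles of equal cost is an equilibrium allocation. The true payoff of buyer $1$ ranges from about $1.58$, for the bundle $\langle 0,\frac{10}{19}\rangle$, to about $11.42$, for the bundle $\langle 1,\frac{9}{19}\rangle$.
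\end{example}

The main theorem of \cite{adsul} (Theorem 6 there, Theorem \ref{nece} below) says that at a Nash equilibrium one of the equilibrium allocations is best for all buyers at once, and it gives two further necessary conditions. To prove it, one must show how a buyer can nearly secure the payoff of her favorite allocation, however ties are broken. The difficulty is that a change in her report moves the prices and the purchases of everyone else.

\medskip
\noindent{\bf Related work.} In \cite{adsul} this difficulty is met with two nested procedures, ConflictRemoval and Perturbation, which destroy the cycles through the buyer in the graph of tight edges. Each round selects an extremal allocation, grows two sets of vertices by alternating paths, and moves their prices in opposite directions while avoiding three kinds of events. The two further conditions are obtained from two other deviations, each described in one sentence. We know of no other proof of the theorem. Later papers study the gain from misreporting \cite{chen}, the price of anarchy \cite{welfare,bgm}, and symmetric equilibria in exchange markets \cite{ms}.

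We borrow several ideas. When prices change, a buyer with fixed linear utilities moves money only towards goods that have become relatively no dearer. This is the familiar gross substitutes argument; see \cite{flow} for a version with indivisible goods. Br\^anzei, Gkatzelis and Mehta \cite[Lemma 3.4]{bgm} use it to bound the price increase that one deviating buyer can cause, and our Lemma \ref{spend} is a weighted form of their argument. Reporting a price vector, and reporting a mixture of two utility tuples, both occur in \cite{adsul}, where they serve to construct symmetric equilibria. The price change that we use for the second condition is also the one proposed there.

\medskip
\noindent{\bf Our contributions.} We prove the whole theorem in the setting of \cite{adsul}, that is, for at least two buyers with positive true and reported utilities. Suppose that a buyer with true utilities $u_j$ is aiming at some bundle at prices $p_j$, and let $\theta$ be the largest ratio $u_j/p_j$ over the goods in that bundle. She reports
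\[
t_j=\max\{u_j,\ (1-\varepsilon)\theta p_j+\varepsilon u_j\}.
\]
The new step is Lemma \ref{dev}, which bounds her payoff from below in {\em every} equilibrium allocation that this report can produce. Its proof compares two weighted sums of her spending. We never find the new equilibrium or show that it is close to the old one, so we need no paths, cycles, iteration or continuity of equilibria.

Section \ref{game} fixes the notation. Section \ref{gen} proves the theorem and, for completeness, the converse of its first part for symmetric profiles.

\section{The Fisher Market Game}\label{game}
Let $|\mathcal B|\ge 2$ and $\sum_i m_i=1$. A {\em strategy} of buyer $i$ is a non-zero tuple $\bs{s_i}=(s_{ij})_{j\in\mathcal G}$ of non-negative numbers. As in Section 3 of \cite{adsul}, we assume that all $u_{ij}$ are positive, and so are all entries of the strategy profile $S=(\bs{s_i})_{i\in\mathcal B}$ under study. Remark \ref{zeros} treats zero entries.

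An {\em outcome} is a pair $(\bs p,X)$ of prices $p_j>0$ and amounts $x_{ij}\ge0$ such that
\[
\sum_{i}x_{ij}=1\quad\forall j\in\mathcal G,\qquad\qquad \sum_{j}p_jx_{ij}=m_i\quad\forall i\in\mathcal B.
\]
Hence $\sum_jp_j=1$ in every outcome. We write $u_i(X)=\sum_ju_{ij}x_{ij}$ for the true payoff of buyer $i$, which is positive.

Good $j$ is {\em tight} for buyer $i$ if $s_{ij}/p_j=\max_k s_{ik}/p_k$. A buyer is {\em satisfied} if she buys only goods that are tight for her. An outcome in which all buyers are satisfied is a {\em market equilibrium} of $S$. We use the following classical fact \cite{eg}, \cite[Chapter 5]{agt}: if every buyer reports a positive utility for some good and every good has a positive utility in some report, then a market equilibrium exists and its prices are unique.

Denote these prices by $\bs p(S)$ and the polytope of equilibrium allocations by $\mathbb X(S)$. The {\em solution graph} $G(S)$ joins each buyer to the goods that are tight for her at $\bs p(S)$. Put $w_i(S)=\max_{X\in\mathbb X(S)}u_i(X)$.

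\begin{definition}
An allocation $X\in\mathbb X(S)$ is {\bf\em conflict-free} if $u_i(X)=w_i(S)$ for all $i\in\mathcal B$. The profile $S$ is conflict-free if it has such an allocation.
\end{definition}

For each profile $S$ the game selects some $X\in\mathbb X(S)$ and pays $\mathcal P_i(S)=u_i(X)$ to buyer $i$. The rule of \cite{adsul} selects a maximizer of $\prod_iu_i(X)$; Theorem \ref{nece} holds for any rule. We call $S$ a {\em Nash equilibrium strategy profile (NESP)} if $\mathcal P_a(S)\ge\mathcal P_a(\bs t,S_{-a})$ for every buyer $a$ and strategy $\bs t$, where $(\bs t,S_{-a})$ is $S$ with $\bs{s_a}$ replaced by $\bs t$.

\section{Nash Equilibria: The Necessary Conditions}\label{gen}
We first show that a buyer can nearly match any outcome in which the other buyers are satisfied. We then read off the three conditions.

\subsection{A Deviation in Closed Form}
Fix a profile $S$ and a buyer $a$.

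\begin{definition}
An {\bf\em $a$-outcome} is an outcome in which every buyer $i\ne a$ is satisfied w.r.t.\ $\bs{s_i}$.
\end{definition}

Whatever strategy $\bs t$ buyer $a$ plays, each market equilibrium of $(\bs t,S_{-a})$ is an $a$-outcome. Between two $a$-outcomes, the other buyers move money away from the goods that become dearer, so buyer $a$ has to move money towards them. The next lemma makes this precise.

\begin{lemma}\label{spend}
Let $(\bs p,X)$ and $(\bs q,Y)$ be $a$-outcomes, and let $r_j=q_j/p_j$. For every non-decreasing function $\varphi:(0,\infty)\to\mathbb R$,
\[
\sum_jq_jy_{aj}\,\varphi(r_j)\ \ge\ \sum_jp_jx_{aj}\,\varphi(r_j).
\]
\end{lemma}

\begin{proof}
Put $D_i=\sum_j(q_jy_{ij}-p_jx_{ij})\varphi(r_j)$, and consider a buyer $i\ne a$. If $y_{ij}>0$ and $x_{ik}>0$, then $s_{ij}/q_j\ge s_{ik}/q_k$ and $s_{ik}/p_k\ge s_{ij}/p_j$. Multiplying these gives $r_j\le r_k$, and so $\varphi(r_j)\le\varphi(r_k)$. She spends the same total $m_i$ in both outcomes, hence $D_i\le0$. Since $\sum_jq_j=\sum_jp_j$, it follows that
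\[
D_a\ \ge\ \sum_iD_i\ =\ \sum_j(q_j-p_j)\varphi(r_j)\ =\ \sum_jp_j(r_j-1)\bigl(\varphi(r_j)-\varphi(1)\bigr).
\]
Every term of the last sum is non-negative. \qed
\end{proof}

\begin{lemma}\label{dev}
Let $(\bs p,X)$ be an $a$-outcome, let $\theta=\max\{u_{aj}/p_j\mid x_{aj}>0\}$, and let $0<\varepsilon<1$. Define the positive strategy $\bs t$ by
\[
t_j=\max\{u_{aj},\ (1-\varepsilon)\theta p_j+\varepsilon u_{aj}\}.
\]
Then every $Y\in\mathbb X(\bs t,S_{-a})$ satisfies
\[
u_a(Y)\ \ge\ (1-\varepsilon)\,u_a(X)\sum_j\max\{p_j,\ u_{aj}/\theta\}.
\]
\end{lemma}

\begin{proof}
Dividing $\bs{u_a}$ and $\bs t$ by $\theta$ changes neither the market equilibria nor the claim, so assume $\theta=1$. Then $t_j\le p_j$ whenever $x_{aj}>0$. Solving the definition of $t_j$ for $u_{aj}$ gives $u_{aj}=\min\{t_j,\ (t_j-(1-\varepsilon)p_j)/\varepsilon\}$. In other words,
\begin{equation}\label{psi}
u_{aj}=t_j\,\psi(t_j/p_j),\qquad\mbox{where }\ \psi(z)=\min\Bigl\{1,\ \frac1\varepsilon-\frac{1-\varepsilon}{\varepsilon z}\Bigr\}.
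\end{equation}
The function $\psi$ is non-decreasing on $(0,\infty)$.

Let $\bs q=\bs p(\bs t,S_{-a})$ and $\beta=\max_jt_j/q_j$. Thus $t_j\le\beta q_j$ for all $j$, with equality when $y_{aj}>0$. Therefore
\begin{align*}
u_a(Y)&=\beta\sum_jq_jy_{aj}\,\psi(\beta q_j/p_j)&&\mbox{by (\ref{psi}), as $t_j=\beta q_j$ if $y_{aj}>0$}\\
&\ge\beta\sum_jp_jx_{aj}\,\psi(\beta q_j/p_j)&&\mbox{by Lemma \ref{spend} with $\varphi(r)=\psi(\beta r)$}\\
&\ge\beta\sum_jp_jx_{aj}\,u_{aj}/t_j&&\mbox{by (\ref{psi}), as $\beta q_j\ge t_j$}\\
&\ge\beta\,u_a(X)&&\mbox{as $t_j\le p_j$ if $x_{aj}>0$.}
\end{align*}
Finally, $\beta=\sum_j\beta q_j\ge\sum_jt_j\ge(1-\varepsilon)\sum_j\max\{p_j,u_{aj}\}$. \qed
\end{proof}

\begin{theorem}[Adsul et al.\ \cite{adsul}]\label{nece}
Suppose there are at least two buyers, and all $u_{ij}$ and $s_{ij}$ are positive. Let $S$ be a NESP, and let $\bs p=\bs p(S)$. Then:
\begin{itemize}
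\item[(i)] $S$ is conflict-free.
\item[(ii)] Every good has at least two neighbors in $G(S)$.
\item[(iii)] For every conflict-free allocation $X$ and every buyer $a$, some good $k$ has $x_{ak}>0$ and $u_{ak}/p_k=\max_{j\in\mathcal G}u_{aj}/p_j$.
\end{itemize}
\end{theorem}

\begin{proof}
No deviation of Lemma \ref{dev} is profitable. Letting $\varepsilon\to0$ in its bound, we get, for every buyer $a$ and every $a$-outcome $(\bs{p'},X')$,
\begin{equation}\label{key}
\mathcal P_a(S)\ \ge\ u_a(X')\sum_j\max\{p'_j,\ u_{aj}/\theta\}\ \ge\ u_a(X'),
\end{equation}
where $\theta=\max\{u_{aj}/p'_j\mid x'_{aj}>0\}$.

For part (i), apply (\ref{key}) to all the market equilibria of $S$. This gives $\mathcal P_a(S)=w_a(S)$ for every $a$, so the allocation selected by the game is conflict-free. From now on let $X$ be any conflict-free allocation. Then $u_a(X)=\mathcal P_a(S)$ for every $a$.

For part (ii), every good is sold and so has a neighbor. Suppose that $a$ is the only neighbor of good $k$. Lower $p_k$ by an amount $\eta\in(0,p_k)$ so small that $k$ is still tight for no other buyer, and then divide all prices by $1-\eta$. The resulting prices $\bs{p'}$ sum to $1$. Put
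\[
x'_{ij}=(1-\eta)x_{ij}\quad(i\ne a),\qquad\qquad x'_{aj}=(1-\eta)x_{aj}+\eta .
\]
All goods are fully sold. A buyer $i\ne a$ has the same tight goods as before and buys none of $k$, so she is satisfied and still spends $m_i$. Buyer $a$ spends the remainder, which is $m_a$. Thus $(\bs{p'},X')$ is an $a$-outcome. In it buyer $a$ keeps her old bundle and gains an $\eta$ fraction of all the others. So $u_a(X')>u_a(X)=\mathcal P_a(S)$, contrary to (\ref{key}).

For part (iii), apply (\ref{key}) to $(\bs p,X)$. Its two ends are equal and positive, so $\sum_j\max\{p_j,u_{aj}/\theta\}=1=\sum_jp_j$. Hence $u_{aj}/p_j\le\theta$ for all $j$. By definition, $\theta$ is attained at a good $k$ with $x_{ak}>0$. \qed
\end{proof}

The next example shows the deviation at work.

\begin{example}
In Example \ref{eg1}, let buyer $1$ aim at the bundle $\langle1,\frac9{19}\rangle$ at prices $\langle\frac1{20},\frac{19}{20}\rangle$. Then $\theta=200$, and $\varepsilon=0.1$ gives $\bs t=\langle10,171.3\rangle$. The new prices are proportional to $\bs t$, and only good $2$ is tight for buyer $2$. Buyer $1$ gets about $11.41$, against her target of about $11.42$.
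\end{example}

\begin{remark}\label{zeros}
The proof is unchanged if $S$ has zero entries, provided every good has a positive utility in some report. Indeed, Lemma \ref{spend} cancels $s_{ij}$ only for goods that buyer $i$ buys, and there $s_{ij}>0$.

Parts (i) and (iii) also allow zero entries in the true tuples $\bs{u_a}\ne\bs 0$. Lemma \ref{dev} needs only $u_a(X)>0$, and allocations with $u_a(X)=0$ are irrelevant to (i). For (iii) we need $\mathcal P_a(S)>0$. The report $t_j=u_{aj}+\eta$ yields a bundle with $\sum_jt_jy_{aj}=\beta m_a\ge m_a\sum_ju_{aj}$, where $\beta=\max_jt_j/q_j$ as above, so its true payoff is positive for small $\eta>0$. Part (ii) does not extend in this way. For $\bs{u_1}=\langle1,0\rangle$ and $\bs{u_2}=\langle0,1\rangle$, truthful play is a NESP in which both goods have degree one.
\end{remark}

\subsection{Symmetric NESPs}
Scale all strategies to have sum $1$, and call $S$ {\em symmetric} if its strategies coincide. We keep the positivity assumptions of Section \ref{game}, and now also assume that the game selects a conflict-free allocation whenever there is one. The product rule does so, since such an allocation maximizes every factor and the factors are positive. The two statements below, and in substance their derivations from Theorem \ref{nece}, are from \cite[Proposition 8 and Lemma 12]{adsul}.

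\begin{proposition}\label{symm}
Under these assumptions, the symmetric NESPs are exactly the conflict-free symmetric profiles.
\end{proposition}

\begin{proof}
One direction is Theorem \ref{nece}(i). For the other, let $S=(\bs s,\dots,\bs s)$ be conflict-free. At prices $\bs s$ every good is tight for every buyer, so every outcome with these prices is a market equilibrium of $S$. Let a deviation of buyer $a$ lead to the outcome $(\bs q,Y)$, and put $\gamma=\max_js_j/q_j\ge1$. Each buyer $i\ne a$ has $\sum_js_jy_{ij}=\gamma m_i$. Divide her bundle by $\gamma$ and hand the surplus to $a$. This gives an outcome $(\bs s,X)$ with $u_a(Y)\le u_a(X)\le w_a(S)=\mathcal P_a(S)$. \qed
\end{proof}

\begin{corollary}
Under the same assumptions, a profile of a two-buyer game is a NESP iff it is symmetric and conflict-free.
\end{corollary}

\begin{proof}
At a NESP every good is tight for both buyers, by Theorem \ref{nece}(ii). Hence both strategies equal $\bs p(S)$. Proposition \ref{symm} gives the rest. \qed
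\end{proof}

\section{Conclusion}
All three necessary conditions follow from inequality (\ref{key}), which comes from one explicit report. The procedure of \cite{adsul} does something more, namely it reaches a solution graph in which the deviating buyer lies on no cycle. Our deviation need not do this, and the theorem does not require it: ties may remain, as long as every way of breaking them is good for her.

The reports of the other buyers enter the estimate of Lemma \ref{dev} only through the inequality $D_i\le0$ of Lemma \ref{spend}. It is natural to ask how far the argument extends to non-linear utilities with the gross substitutes property.

\end{document}
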